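# A Short Proof of Asymptotic Normality for Debiased Mediation Analysis in Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural direct and indirect effects are both built from the mediation functional, which mixes parameters from the two treatment arms. Bo, Ghassami and Mukherjee estimate it with two Lasso fits and two nested balancing programs, and prove asymptotic normality when both the covariates and the mediators are ultra-high-dimensional. The hard part of their proof is a stability analysis of the second program through its Lagrangian dual. We replace that analysis by a one-line inequality. The rest reduces to one lemma on balancing weights and one on the Lasso, each used twice. The only substantive results quoted are the inequalities of Hoeffding, Bernstein and Berry–Esseen. The estimator, sparsity rate and normalization are unchanged, and two of the original conditions are relaxed.

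**Keywords:** Mediation Functional; Balancing Weights; Debiased Lasso; Riesz Representer

## 1 Introduction

A treatment can act on an outcome directly or through intermediate variables, and mediation analysis measures the two routes separately. When covariates and mediators outnumber the observations, the regressions involved must be regularized, and the resulting bias must be removed before inference is possible.

Bo, Ghassami and Mukherjee (2024), henceforth BGM, solve this problem for a sparse linear model with treatment interactions. Their estimator first weights the controls to match the covariate mean. It then weights the treated units to match a target containing the weighted control mediators. Their main result is a central limit theorem for this estimator (Theorem 5.9; all numbers refer to the version of August 11, 2026).

The nesting makes the theorem delicate. The treated weights depend on the control noise, which also enters the leading term of the estimation error. With cross-fitting, one cannot fix all the weights by conditioning and still retain a sum of independent centered errors.

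**Our contribution:** We give a short, self-contained proof of this theorem. Let $\hat\tau$ be the shortest feasible vector in a program that requires $\|z-\mathbf V^\top\tau\|_\infty\le r$, possibly among other constraints. If a vector of the form $\tau^*=\mathbf V\eta/m$ is feasible, then

$$
\|\hat\tau-\tau^*\|_2^2\;\le\;2\tau^{*\top}(\tau^*-\hat\tau)\;=\;\frac2m\,\eta^\top\mathbf V^\top(\tau^*-\hat\tau)\;\le\;\frac{4r\|\eta\|_1}{m}.\tag{1.1}
$$

So the vector that certifies feasibility also approximates the solution, however the target $z$ depends on the data. For the treated program this vector does not involve the control noise, and the dependence problem disappears. The table lists this and the other savings.

| Task | BGM | Here |
|---|---|---|
| Dependence between the weights and the noise | An auxiliary program, KKT conditions, normal cones, a Huber form of the dual, and bounds on two dual solutions | Inequality (1.1) |
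| Feasibility and the variance lower bound | Two constructions and a separate lower bound | One lemma for both arms |
| Lasso errors | Theorems of Rudelson and Zhou (2012) and Negahban et al. (2012), and a further two-case argument | One direct lemma for both fits |
| Bias | A three-term expansion | Two terms, read off from an affine function |

Sections 2 and 3 recall the model and the estimator. Section 4 gives the error decomposition, Section 5 states the assumptions and results, and Section 6 concludes. The appendices contain the complete proofs.

### 1.1 Related Work

The closest work is BGM, and we know of no other proof of their theorem. We use none of their lemmas, but we keep their feasible vector for the treated program and their choice of conditioning in the last step. When treating the indirect effect (their Section B.6), they also show that the treated weights are close to this vector, again through the dual.

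Certifying feasibility with a population inverse covariance matrix goes back to Javanmard and Montanari (2014) and Athey et al. (2018). Hirshberg and Wager (2021) prove that penalized minimax weights converge to the Riesz representer. They observe that the difference of two well-balancing weight vectors is nearly orthogonal to the balanced functions. Inequality (1.1) applies that observation to the representer itself. Its right side has the form of the familiar slow rate for $\ell_1$-regularized estimators (cf. Chernozhukov et al., 2022).

Our Lasso lemma combines two standard devices: entrywise approximation of the Gram matrix (van de Geer and Bühlmann, 2009, Section 10.1) and localization by convexity (van de Geer, 2008). Our contribution is to show that these elementary ideas suffice for the whole theorem.

Sequential balancing programs also appear in Viviano and Bradic (2021), for dynamic treatments. The recent limit theorems of Lahiry et al. (2026) and Yadav et al. (2026) concern other mediation estimators, in non-sparse and latent factor models respectively.

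## 2 Notation and Problem Setting

We observe $n$ independent copies of $(X,A,M,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$, mediators $M\in\mathbb R^q$ and outcome $Y$. Put $W=(X^\top,M^\top)^\top$ and $d=p+q$. The model is

$$
M=\mathbf B_aX+U\ \text{ on }\{A=a\},\qquad Y=W^\top\phi+\epsilon\ \text{ on }\{A=1\},
$$

where $\phi=(\beta^\top,\gamma^\top)^\top$. BGM write $\beta_1,\gamma_1$ for $\beta,\gamma$; their model for the control outcomes plays no role here. With $\bar X$ the full-sample mean, the target is

$$
\theta_{10}=\bar X^\top(\beta+b_0),\qquad b_0=\mathbf B_0^\top\gamma .
$$

Under the identification conditions of Imai et al. (2010), this is the sample-average version of $\mathbb E[Y^{(1,M^{(0)})}]$.

The distribution and the dimensions may change with $n$, while the positive constants $c,C$ do not. We write w.h.p. for "with probability tending to one". The relation $x\lesssim y$ means that $x\le Cy$ w.h.p. for some constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Set

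$$
\delta_N=\sqrt{(\log N)/n}.
$$

We call $Z$ *sub-Gaussian* if $\sup_{r\ge1}r^{-1/2}(\mathbb E|Z|^r)^{1/r}\le C$. A random vector is sub-Gaussian if this holds uniformly for its projections on unit vectors. Finally, $\|\mathbf B\|_{1,\infty}$ is the largest $\ell_1$ norm of a row of $\mathbf B$, so that

$$
\|\mathbf Bx\|_\infty\le\|\mathbf B\|_{1,\infty}\|x\|_\infty,\qquad \|\mathbf B^\top x\|_1\le\|\mathbf B\|_{1,\infty}\|x\|_1.\tag{2.1}
$$

## 3 The Debiased Estimator

For an $m\times N$ matrix $\mathbf V$, let $Q(\mathbf V,z,K)$ be the balancing program

$$
\min_\tau\|\tau\|_2\quad\text{subject to}\quad\|z-\mathbf V^\top\tau\|_\infty\le K\sqrt{(\log N)/m},\qquad\|\tau\|_\infty\le m^{-\alpha}.
$$

A Lasso fit of $y$ on $\mathbf V$ with penalty $\lambda$ is a minimizer of $u\mapsto\frac1{2m}\|y-\mathbf Vu\|_2^2+\lambda\|u\|_1$, chosen as a measurable function of $(y,\mathbf V,\lambda)$.

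**Algorithm 1 (BGM).** Split the sample at random into halves $\mathcal D_1,\mathcal D_2$. Run the following steps for $j=1,2$. The subscript $c$ marks the data matrices of the $n_c$ controls in $\mathcal D_j$, and $t$ marks those of the $n_t$ treated units in $\mathcal D_{3-j}$.

1. Let $\hat\tau_2$ solve $Q(\mathbf X_c,\bar X,K_2)$.
2. Let $\hat\phi=(\hat\beta^\top,\hat\gamma^\top)^\top$ be a Lasso fit of $\mathbf y_t$ on $\mathbf W_t$ with penalty $\lambda_1$.
3. Put $\hat z=(\bar X^\top,\hat\tau_2^\top\mathbf M_c)^\top$, and let $\hat\tau_1$ solve $Q(\mathbf W_t,\hat z,K_1)$.
4. Let $\hat b$ be a Lasso fit of $\mathbf M_c\hat\gamma$ on $\mathbf X_c$ with penalty $\lambda_2$.
5. Compute
$$
\hat\theta^{(j)}=\bar X^\top(\hat\beta+\hat b)+\hat\tau_1^\top(\mathbf y_t-\mathbf W_t\hat\phi)+\hat\tau_2^\top(\mathbf M_c\hat\gamma-\mathbf X_c\hat b).\tag{3.1}
$$

**Return** $\hat\theta_{10}^{\rm cf}=(\hat\theta^{(1)}+\hat\theta^{(2)})/2$.

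Formula (3.1) is BGM's Step 5 after cancelling the term $\hat\tau_2^\top\mathbf M_c\hat\gamma$, which they add and subtract. When the fold matters, $\hat\tau_1^{(j)}$ and $\hat\tau_2^{(j)}$ denote the weights given to the treated and control units of $\mathcal D_j$. Any quantity left undefined by an infeasible program or an empty subsample is set to zero.

## 4 Bias Analysis

The error in each fold is a weighted sum of noise terms, plus two products of an imbalance and a regression error.

**Proposition 4.1.** *For $j=1,2$,*

$$
\hat\theta^{(j)}-\theta_{10}=\hat\tau_1^\top\boldsymbol\epsilon_t+\hat\tau_2^\top\mathbf U_c\gamma+R^{(j)},
$$

*where*

$$
R^{(j)}=(\hat z-\mathbf W_t^\top\hat\tau_1)^\top(\hat\phi-\phi)+(\bar X-\mathbf X_c^\top\hat\tau_2)^\top(\hat b-b_0).
$$

This is BGM's decomposition with two of its three remainder terms merged. Appendix A gives the proof.

## 5 Theoretical Analysis

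### 5.1 Assumptions

Write $\mu=\mathbb EX$ and $z_W=(\mu^\top,(\mathbf B_0\mu)^\top)^\top$.

**Assumption 5.1 (Design and errors).** For $a\in\{0,1\}$:

1. The split is independent of the data, $c\le\mathbb P(A=1)\le1-c$, and $p\to\infty$.
2. Given $A=a$, the vector $X-\mathbb E[X\mid A=a]$ is sub-Gaussian, with covariance $c\mathbf I\preceq\Sigma_{X,a}\preceq C\mathbf I$. Also $\|\mathbb E[X\mid A=a]\|_\infty\le C$, $\ \mu^\top\Sigma_{X,a}^{-1}\mu\le C$ and $\|\mu\|_\infty\ge c$.
3. The vector $\eta_W=\mathbb E[WW^\top\mid A=1]^{-1}z_W$ satisfies $\|\eta_W\|_1\delta_d\to0$.
4. Given $X$ and $A=a$, the error $U$ is centered and sub-Gaussian, with nonrandom covariance $c\mathbf I\preceq\Sigma_{U,a}\preceq C\mathbf I$. Given $W$ and $A=1$, the error $\epsilon$ is centered and sub-Gaussian, with variance $\nu(W)\in[c,C]$.

**Assumption 5.2 (Parameters, sparsity and tuning).**

1. The norms $\|\gamma\|_2$, $\|\mathbf B_a\|_{\rm op}$ and $\|\mathbf B_a\|_{1,\infty}$ are at most $C$.
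2. We have $\|\phi\|_0\le k$, each row of $\mathbf B_0$ has at most $s$ nonzero entries, and $(1+s)(1+k)\log d=o(\sqrt n)$.
3. The exponent $\alpha\in(1/2,1)$ is fixed. The constant $K_2$ is sufficiently large, and $K_1$ is sufficiently large given $K_2$. The penalties may depend on the subsample sizes. They satisfy $\lambda_1/\delta_d,\ \lambda_2/\delta_p\in[L,L']$ w.h.p., for constants $L\le L'$ with $L$ sufficiently large.

All of this holds under BGM's Assumptions 5.3 and 5.4 in their regime $p\wedge q\gg n$. Large tuning constants are likewise required in their feasibility lemma and their Lasso bounds. Two conditions are relaxed here: BGM assume $\|\eta_W\|_1\le C$, and they require $n^{1-\alpha}\gg\sqrt{\log(nd)}$.

### 5.2 Consistency and Asymptotic Normality

In the next two lemmas, $\mathbf V$ is either $\mathbf X_c$ or $\mathbf W_t$. It has size $m\times N$, a generic row is $V$, and $\Omega=\mathbb E[VV^\top]$ is computed within the relevant arm.

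**Lemma 5.3 (Balancing weights).** *Let $z^*$ be nonrandom, with $\|z^*\|_2\le C$ and $\|z^*\|_\infty\ge c$. Let $z$ be any random vector with $\|z-z^*\|_\infty\lesssim\delta_N$. Put $\eta=\Omega^{-1}z^*$ and $\tau^*=\mathbf V\eta/m$. If the constant $K$ is large enough, then w.h.p. $\tau^*$ is feasible for $Q(\mathbf V,z,K)$, and the solution $\hat\tau$ satisfies*

$$
\|\hat\tau\|_2\le\|\tau^*\|_2\asymp n^{-1/2},\qquad n\|\hat\tau-\tau^*\|_2^2\lesssim\|\eta\|_1\delta_N .
$$

The second regression has the random coefficient $\mathbf B_0^\top\hat\gamma$, which is only known to be close to a sparse vector. The next lemma allows for this.

**Lemma 5.4 (Lasso).** *Let $\hat u$ be a Lasso fit of $\mathbf Vu+\xi$ on $\mathbf V$ with penalty $\lambda\asymp\delta_N$, where $u$ may be random. Suppose that $\|\mathbf V^\top\xi\|_\infty\le m\lambda/2$ w.h.p. If an index set $S$ satisfies $\rho:=|S|\delta_N+\|u_{S^c}\|_1=o_p(1)$, then $\|\hat u-u\|_1\lesssim\rho$.*

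Applying each lemma to each arm gives the main result.

**Theorem 5.5.** *Under Assumptions 5.1 and 5.2, all the balancing programs are feasible w.h.p., and*

$$
\frac{\sqrt n\,(\hat\theta_{10}^{\rm cf}-\theta_{10})}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),
$$

*where*

$$
\sigma_n^2=\frac n4\sum_{j=1}^2\Big[\sum_{i\in\mathcal D_j,\,A_i=1}\nu(W_i)\,(\hat\tau_{1,i}^{(j)})^2+\gamma^\top\Sigma_{U,0}\gamma\,\|\hat\tau_2^{(j)}\|_2^2\Big]\asymp1 .
$$

**Remark 5.6.** If $\nu\equiv\sigma_1^2$, the inner sum equals $\sigma_1^2\|\hat\tau_1^{(j)}\|_2^2$, and we obtain BGM's Theorem 5.9. General $\nu$ gives the sample-average part of their Corollary 5.12. The case $\gamma=0$ is included, and $\sigma_n$ need not converge.

The lemmas and the theorem are proved in Appendix B.

## 6 Conclusion

For minimum-norm balancing weights, a feasible vector $\mathbf V\eta/m$ with $\|\eta\|_1$ of moderate size already locates the solution. This reduces BGM's limit theorem to a normal approximation for conditionally independent summands. Inequality (1.1) is deterministic and unaffected by additional constraints, so it may also be useful for longer chains of balancing programs.

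## References

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 80:597–623.

Bo, S., Ghassami, A., and Mukherjee, D. (2024). Debiased causal mediation analysis in ultra-high-dimensional settings in the presence of interaction effects. arXiv:2412.08827, version of August 11, 2026.

Chernozhukov, V., Newey, W. K., and Singh, R. (2022). Debiased machine learning of global and local parameters using regularized Riesz representers. *Econom. J.*, 25:576–601.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49:3206–3227.

Imai, K., Keele, L., and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statist. Sci.*, 25:51–71.

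Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909.

Lahiry, S., Mukherjee, R., and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 27:538–557.

Rudelson, M. and Zhou, S. (2012). Reconstruction from anisotropic random measurements. In *Conference on Learning Theory*.

van de Geer, S. (2008). High-dimensional generalized linear models and the Lasso. *Ann. Statist.*, 36:614–645.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.*, 3:1360–1392.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

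Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time with potential local projections. arXiv:2103.01280.

Yadav, H., Bo, S., Ghassami, A., and Mukherjee, D. (2026). Causal mediation analysis with high-dimensional surrogates: identification, estimation and inference under latent factor models. arXiv:2611.03167.

## A Proof of Proposition 4.1

With the data and the weights held fixed, (3.1) is an affine function of $(\hat\phi,\hat b)$. Its gradient is $(\hat z-\mathbf W_t^\top\hat\tau_1,\ \bar X-\mathbf X_c^\top\hat\tau_2)$. Its value at $(\phi,b_0)$ is $\theta_{10}+\hat\tau_1^\top\boldsymbol\epsilon_t+\hat\tau_2^\top\mathbf U_c\gamma$, because $\mathbf y_t-\mathbf W_t\phi=\boldsymbol\epsilon_t$ and $\mathbf M_c\gamma-\mathbf X_cb_0=\mathbf U_c\gamma$. ∎

## B Proofs of the Results in Section 5

We use three classical inequalities. In each, the terms are independent across $i$.

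- **Hoeffding** (Vershynin, 2018, Theorem 2.6.3). For centered sub-Gaussian $Z_i$ and a fixed vector $w$, we have $\mathbb P(|\sum_iw_iZ_i|>t\|w\|_2)\le2e^{-ct^2}$.
- **Bernstein** (ibid., Lemma 2.7.7 and Corollary 2.8.3). For pairs $(Z_i,Z_i')$ of sub-Gaussian variables and $0<t\le1$,
$$
\mathbb P\Big(\Big|\frac1m\sum_{i=1}^m(Z_iZ_i'-\mathbb EZ_iZ_i')\Big|>t\Big)\le2e^{-cmt^2}.
$$
For $N\in\{p,d\}$ we have $N\to\infty$ and $\delta_N\to0$. So if $m\asymp n$, a union bound shows that up to $N^2$ such averages are simultaneously $\lesssim\delta_N$ in absolute value.
- **Berry–Esseen** (Feller, 1971, Section XVI.5). For centered $Z_i$ with total variance $\varsigma^2>0$, the distribution function of $\sum_iZ_i/\varsigma$ is uniformly within $6\sum_i\mathbb E|Z_i|^3/\varsigma^3$ of the standard normal distribution function $\Phi$.

The split and the treatments divide the sample into four cells, each of size $\asymp n$. Bounds within a cell are obtained conditionally on the split and the treatments. Under this conditioning, the cells are independent i.i.d. samples from their arms.

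For both choices of $\mathbf V$,

$$
V-\mathbb EV\text{ is sub-Gaussian},\qquad\|\mathbb EV\|_\infty\le C,\qquad\Omega\succeq\operatorname{Var}V\succeq c\mathbf I.\tag{B.1}
$$

For $\mathbf X_c$ this is assumed. On the treated arm, $W$ is the image of $(X,U)$ under the map $(x,u)\mapsto(x,\mathbf B_1x+u)$. This map and its inverse have operator norm at most $1+\|\mathbf B_1\|_{\rm op}$, and $X$ and $U$ are uncorrelated. That gives the first and third claims, and (2.1) gives the second. In particular, every coordinate of $V$ is sub-Gaussian.

### B.1 Proof of Lemma 5.3

Let $h=V^\top\eta$, so that $\tau_i^*=h_i/m$ and $\mathbb E[Vh]=z^*$. By (B.1), $\|\eta\|_2\le C$, and hence

$$
(\mathbb Eh)^2\le\mathbb Eh^2=\eta^\top z^*\le C.
$$

Thus $h=\eta^\top(V-\mathbb EV)+\mathbb Eh$ is sub-Gaussian. Cauchy–Schwarz gives $c\le\|\mathbb E[Vh]\|_\infty\le C(\mathbb Eh^2)^{1/2}$, so $\mathbb Eh^2\asymp1$.

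By Bernstein's inequality,

$$
\|\mathbf V^\top\tau^*-z^*\|_\infty\lesssim\delta_N,\qquad\big|m\|\tau^*\|_2^2-\mathbb Eh^2\big|\lesssim\delta_N .
$$

The cap $\|\tau^*\|_\infty\le m^{-\alpha}$ fails with probability at most $2m\exp(-cm^{2-2\alpha})\to0$. Since $\|z-z^*\|_\infty\lesssim\delta_N\le\sqrt{(\log N)/m}$, the vector $\tau^*$ is feasible w.h.p. for large $K$. Consequently $\|\hat\tau\|_2\le\|\tau^*\|_2\asymp n^{-1/2}$.

When $\tau^*$ is feasible, both $\mathbf V^\top\tau^*$ and $\mathbf V^\top\hat\tau$ lie within $K\sqrt{(\log N)/m}$ of $z$ in the supremum norm. Therefore

$$
\|\hat\tau-\tau^*\|_2^2=\underbrace{\|\hat\tau\|_2^2-\|\tau^*\|_2^2}_{\le0}+\frac2m\eta^\top\mathbf V^\top(\tau^*-\hat\tau)\le\frac{4K\|\eta\|_1}{m}\sqrt{\frac{\log N}{m}}.\qquad∎
$$

### B.2 Proof of Lemma 5.4

Take any $\Delta$ on the segment from $0$ to $\hat u-u$, and put $D=\|\Delta\|_1$. By convexity, the Lasso objective at $u+\Delta$ is at most its value at $u$. Thus w.h.p., for all such $\Delta$,

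$$
\frac{\|\mathbf V\Delta\|_2^2}{2m}\le\frac\lambda2D+\lambda\big(\|u\|_1-\|u+\Delta\|_1\big)\le\frac\lambda2D+\lambda\big(2\|\Delta_S\|_1+2\|u_{S^c}\|_1-D\big).
$$

Rearranging,

$$
\|\mathbf V\Delta\|_2^2/m+\lambda D\le4\lambda\sqrt{|S|}\,\|\Delta\|_2+4\lambda\|u_{S^c}\|_1 .
$$

By Bernstein's inequality, w.h.p. all entries of $\mathbf V^\top\mathbf V/m-\Omega$ are at most $C_0\lambda$ in absolute value, for some constant $C_0$. Together with (B.1), this gives $\|\mathbf V\Delta\|_2^2/m\ge c\|\Delta\|_2^2-C_0\lambda D^2$. Also $4\lambda\sqrt{|S|}\|\Delta\|_2\le c\|\Delta\|_2^2+4\lambda^2|S|/c$. Substituting both bounds and dividing by $\lambda$, we obtain

$$
D-C_0D^2\le C\rho\qquad\text{for every }D\in[0,\|\hat u-u\|_1].
$$

Since $\rho=o_p(1)$, the value $D=1/(2C_0)$ violates this inequality w.h.p., so $\|\hat u-u\|_1<1/(2C_0)$. Taking $D=\|\hat u-u\|_1$ now gives $D/2\le C\rho$. ∎

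### B.3 Proof of Theorem 5.5

Steps 1 and 2 apply to each fold.

**Step 1: the weights.** Assumption 5.1(2) gives $\|\mu\|_2\le C$, and hence $\|z_W\|_2\le C$. Also $\|z_W\|_\infty\ge\|\mu\|_\infty\ge c$.

The coordinates of $X$ are sub-Gaussian in each arm, hence unconditionally, so $\|\bar X-\mu\|_\infty\lesssim\delta_p$ by Hoeffding's inequality. Lemma 5.3 with $(\mathbf V,z,z^*)=(\mathbf X_c,\bar X,\mu)$ shows that the control program is feasible w.h.p., and that

$$
\|\hat\tau_2\|_2\lesssim n^{-1/2},\qquad\|\mathbf X_c^\top\hat\tau_2-\mu\|_\infty\lesssim\delta_p .
$$

The vector $\hat\tau_2$ depends only on the split, the treatments and the covariates. Conditionally on these, Hoeffding's inequality and a union bound give $\|\mathbf U_c^\top\hat\tau_2\|_\infty\lesssim\|\hat\tau_2\|_2\sqrt{\log d}\lesssim\delta_d$. Since

$$
\mathbf M_c^\top\hat\tau_2-\mathbf B_0\mu=\mathbf B_0(\mathbf X_c^\top\hat\tau_2-\mu)+\mathbf U_c^\top\hat\tau_2,
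$$

(2.1) yields $\|\hat z-z_W\|_\infty\lesssim\delta_d$.

Now apply Lemma 5.3 to $(\mathbf W_t,\hat z,z_W)$. The vector $\tau_1^*=\mathbf W_t\eta_W/n_t$ is feasible w.h.p., and by Assumption 5.1(3),

$$
\|\tau_1^*\|_2\asymp n^{-1/2},\qquad\|\hat\tau_1-\tau_1^*\|_2=o_p(n^{-1/2}).
$$

**Step 2: the remainder.** Note that $(1+s)k\delta_d\to0$. Bernstein's inequality gives $\|\mathbf W_t^\top\boldsymbol\epsilon_t\|_\infty\le n_t\lambda_1/2$ w.h.p. for large $L$. Lemma 5.4 with $S=\operatorname{supp}\phi$ then gives

$$
\|\hat\phi-\phi\|_1\lesssim k\delta_d .
$$

In particular, $\|\hat\gamma\|_2\le\|\gamma\|_2+1$ w.h.p.

The response in the second regression is $\mathbf X_cu+\mathbf U_c\hat\gamma$, where $u=\mathbf B_0^\top\hat\gamma$. Condition also on the treated cell, which fixes $\hat\gamma$. When $\|\hat\gamma\|_2\le\|\gamma\|_2+1$, the variables $U_i^\top\hat\gamma$ are sub-Gaussian and centered given $X_i$. So Bernstein's inequality gives $\|\mathbf X_c^\top\mathbf U_c\hat\gamma\|_\infty\le n_c\lambda_2/2$ w.h.p. for large $L$.

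Take $S=\operatorname{supp}b_0$. Then $|S|\le sk$, and $\|u_{S^c}\|_1\le\|u-b_0\|_1\lesssim k\delta_d$ by (2.1). Lemma 5.4 and the triangle inequality give

$$
\|\hat b-b_0\|_1\lesssim(1+s)k\delta_d .
$$

By feasibility, both imbalance vectors in Proposition 4.1 have supremum norm $\lesssim\delta_d$. Hölder's inequality therefore yields

$$
|R^{(j)}|\lesssim(1+s)k\,\frac{\log d}{n}=o(n^{-1/2}).\tag{B.2}
$$

**Step 3: normality.** Over the two folds, each unit $i$ receives exactly one weight; call it $w_i$. Define

$$
(e_i,v_i)=\begin{cases}(\epsilon_i,\ \nu(W_i)),&A_i=1,\\ (U_i^\top\gamma,\ \gamma^\top\Sigma_{U,0}\gamma),&A_i=0,\end{cases}
$$

and the seminorm $\|x\|_v=(\sum_iv_ix_i^2)^{1/2}$. Then $\sigma_n=\sqrt n\|w\|_v/2$. By Proposition 4.1 and (B.2),

$$
\frac{\sqrt n\,(\hat\theta_{10}^{\rm cf}-\theta_{10})}{\sigma_n}=\frac{w^\top e+o_p(n^{-1/2})}{\|w\|_v}.\tag{B.3}
$$

Form $w^*$ from $w$ by replacing $\hat\tau_1$ with $\tau_1^*$ in both folds. We have $v_i\le C$ for all units and $v_i\ge c$ for treated units, so Step 1 gives

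$$
\|w^*\|_v\asymp\|w^*\|_2\asymp n^{-1/2},\qquad\|w^*\|_\infty\lesssim n^{-\alpha},\qquad\|w-w^*\|_v=o_p(n^{-1/2}).
$$

Hence $\|w\|_v/\|w^*\|_v\to1$ in probability, and $\sigma_n\asymp1$.

The vector $w-w^*$ vanishes on the controls, and it is determined by the split and $(A_i,X_i,M_i)_{i\le n}$. Given these, $(w-w^*)^\top e$ has mean zero and variance $\|w-w^*\|_v^2$. It is therefore $o_p(n^{-1/2})$ by Chebyshev's inequality. By (B.3) and Slutsky's theorem, it suffices to show that $w^{*\top}e/\|w^*\|_v\xrightarrow{d}\mathcal N(0,1)$.

Let $\mathcal H$ be generated by the split and $(A_i,X_i,A_iM_i)_{i\le n}$. Both $w^*$ and $v$ are $\mathcal H$-measurable. Given $\mathcal H$, the $e_i$ are independent and centered, with variances $v_i$ and bounded third absolute moments. The Berry–Esseen inequality gives

$$
\sup_t\Big|\mathbb P\Big(\frac{w^{*\top}e}{\|w^*\|_v}\le t\,\Big|\,\mathcal H\Big)-\Phi(t)\Big|\lesssim\frac{\|w^*\|_\infty\|w^*\|_2^2}{\|w^*\|_v^3}\lesssim n^{1/2-\alpha}\to0 .
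$$

The left side is at most one, so its expectation also tends to zero. This proves the theorem. ∎
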